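\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\example}[1]{\bigskip\noindent\underline{\bf Example #1}\par\nopagebreak\medskip\noindent}

\begin{document}

\begin{center}
\large
{\bf A RANK-ONE PELLET THEOREM FOR MATRIX POLYNOMIALS\\ AND ITS CONVERSE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove a Pellet theorem for $m\times m$ matrix polynomials in which $m$ rank-one terms, possibly of different degrees, take the place of the dominant coefficient. No coefficient has to be nonsingular, and the number of eigenvalues separated need not be a multiple of $m$. With a suitable choice of the terms, the theorem contains the generalized Pellet theorem for every submultiplicative norm. It has a converse: it applies on a circle if and only if that circle remains free of eigenvalues when the coefficients are tensored with arbitrary unitary matrices, and this is equivalent to a linear matrix inequality. Regrouping the coefficients into blocks of order $\ell m$ never weakens the result, and it yields every gap between the moduli of the eigenvalues exactly once $\ell$ reaches the degree. For scalar polynomials without zero coefficients, $\ell=2$ strictly improves every Pellet radius that is not the modulus of a zero. We also obtain a version for analytic matrix-valued functions.
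\vskip 0.15cm
{\bf AMS(MOS) subject classification:} 15A18, 15A22, 15A42, 30C15
\end{abstract}

\section{Introduction}

Bounds that separate the eigenvalues of a matrix polynomial according to their moduli are used to start iterative methods and to place the contours of integral methods (\cite{BNS}, \cite{IMY}). We consider
\[
P(z)=A_nz^n+A_{n-1}z^{n-1}+\dots+A_0\;,\qquad A_j\in\C^{m\times m},\quad n\ge1,
\]
where $\det P$ does not vanish identically. The finite eigenvalues of $P$ are the zeros of $\det P$, always counted with multiplicity, and infinite eigenvalues bring their total to $mn$.

The model for such bounds is a result on scalar polynomials.

\begin{theorem}\label{pellet}
{\bf (Pellet,} \cite{Pellet}{\bf )}
Let $p(z)=a_nz^n+\dots+a_0$, let $0\le k\le n$, and let
\[
f_k(x)=\sum_{j\ne k}|a_j|x^j-|a_k|x^k\;.
\]
If $x>0$ and $f_k(x)<0$, then $p$ has exactly $k$ zeros in $|z|<x$ and none on $|z|=x$.
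\end{theorem}

The positive $x$ with $f_k(x)<0$ form an interval, whose endpoints are the \emph{Pellet radii}. Walsh \cite{Walsh} proved a converse, according to which nothing more can be said if the conclusion is to hold for all choices of the arguments of the coefficients. The matrix version of the theorem was obtained by Bini, Noferini, and Sharify \cite{BNS} for $A_k^{-1}P$ and the spectral norm, and by Melman \cite[Theorem 3.3]{M13} for all subordinate norms. We state it for submultiplicative norms, as in \cite{IMY}.

\begin{theorem}\label{melman}
{\bf (Generalized Pellet theorem,} \cite{BNS}, \cite{M13}{\bf )}
Let $A_k$ be nonsingular, and let
\[
f_k(x)=\sum_{j\ne k}\|A_j\|x^j-\|A_k^{-1}\|^{-1}x^k\;.
\]
If $x>0$ and $f_k(x)<0$, then $P$ has exactly $km$ eigenvalues in $|z|<x$ and none on $|z|=x$.
\end{theorem}

The radii in this theorem were related to tropical roots in \cite{BNS} and \cite{NST}. Improvements have come from applying it to other matrix polynomials, obtained from the square of the companion matrix \cite[Theorem 4.1]{M13}, from polynomial multipliers \cite{M16}, or, for the case $k=n$, from companion forms of lower degree \cite{M17}. Recently, Itoh, Matsushima, and Yamada \cite{IMY} extended it to analytic matrix-valued functions. They also showed that, for scalar functions, Graeffe transforms eventually reveal every gap. For matrix-valued functions they regard a direct extension of this step as challenging, and work with the determinant instead.

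Theorem~\ref{melman} needs a nonsingular coefficient, counts eigenvalues only in multiples of $m$, and depends on a norm that has to be chosen. We have two goals. The first is to remove these restrictions by a theorem that, like Pellet's, has a converse. We write $P$ as a sum of terms $u_sv_s^*z^{d_s}$ and replace $f_k$ by two Hermitian matrix polynomials in which $m$ of the terms carry a minus sign. Where both are negative definite, the number of enclosed eigenvalues is the sum of the degrees of those $m$ terms (Theorem~\ref{main}). Suitable terms exist precisely when the circle contains no eigenvalue of any polynomial $\sum_j(A_j\otimes U_j)z^j$ with unitary $U_j$, and they can then be read off from a linear matrix inequality (Theorem~\ref{converse}). It follows that the new theorem contains Theorem~\ref{melman} for all norms at once (Theorem~\ref{norms}). It can produce arbitrarily wide annuli in cases where Theorem~\ref{melman} fails for every norm.

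The second goal concerns the variation in \cite[Theorem 4.1]{M13}. The experiments in that paper show that it is sometimes better and sometimes worse than Theorem~\ref{melman}, and no way was found there to tell in advance which. For the new theorem we prove that the corresponding variation is never worse, and that $\lceil\log_2n\rceil$ repetitions of it give every gap exactly (Theorem~\ref{blocks}). For scalar polynomials without zero coefficients, one step strictly improves every Pellet radius that is not the modulus of a zero (Theorem~\ref{strict}). For analytic matrix-valued functions, the same construction certifies every eigenvalue-free circle about the origin within the disk of convergence, without forming a determinant (Theorem~\ref{analytic}).

These statements concern the best choice of the rank-one terms. Finding it is a semidefinite feasibility problem, which can cost more than computing the eigenvalues, and the variation enlarges the coefficients. However, a given choice is cheap to check, and one singular value decomposition per coefficient already improves the spectral norm case of Theorem~\ref{melman} (Corollary~\ref{moduli}).

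Section~2 collects notation and a few basic facts. The rank-one theorem and its converse are proved in Section~3, and the variation in Section~4. Sections~5 and~6 treat scalar polynomials and analytic functions, respectively.

\section{Preliminaries}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\smin$ for the smallest singular value, and $|A|=(A^*A)^{1/2}$. For Hermitian matrices, $X\prec Y$ means that $Y-X$ is positive definite, and $\nu(X)$ is the number of negative eigenvalues of $X$. The eigenvalues of $P$ are numbered so that $|\lambda_1|\le\dots\le|\lambda_{mn}|\le\infty$, and we set $|\lambda_0|=0$ and $|\lambda_{mn+1}|=\infty$.

We need the matrix form of Rouch\'e's theorem only for disks.

\begin{theorem}\label{rouche}
{\bf (Generalized Rouch\'e theorem,} \cite{GS}, \cite[Theorem 3.2]{M13}{\bf )}
Let $S$ and $T$ be square matrix-valued functions, analytic in a neighborhood of $|z|\le x$. Suppose that, on $|z|=x$, $S(z)$ is nonsingular and $\|S(z)^{-1}T(z)\|<1$ for some subordinate norm. Then $\det(S+T)$ has no zeros on $|z|=x$ and as many zeros as $\det S$ in $|z|<x$.
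\end{theorem}

The following notion plays the part of a change in the arguments of the coefficients.

\begin{definition}
A \emph{twist of order $r$} of $P$ is a matrix polynomial
\[
P_U(z)=\sum_{j=0}^n(A_j\otimes U_j)z^j\;,
\]
where $U_0,\dots,U_n$ are unitary $r\times r$ matrices. For $x>0$, we let $\delta(P,x)$ be the infimum of $\smin(P_U(x))$ over all twists of all orders.
\end{definition}

The polynomial $P$ is one of its own twists. Since $U_j$ can be replaced by $\omega^jU_j$ with $|\omega|=1$, we have $\smin(P_U(z))\ge\delta(P,x)$ on the whole circle $|z|=x$. If $\C^m\otimes\C^r$ is identified with $\C^{m\times r}$, then $A\otimes U$ acts as $Z\mapsto AZU^T$, so that
\begin{equation}\label{deltaZ}
\delta(P,x)=\inf\Big\{\Big\|\sum_jx^jA_jZW_j\Big\|_F\;:\;r\ge1,\ Z\in\C^{m\times r},\ \|Z\|_F=1,\ W_j\text{ unitary}\Big\}\;.
\end{equation}
For nonsingular constant matrices $M_1$ and $M_2$, the twists of $M_1PM_2$ are $(M_1\otimes I)P_U(M_2\otimes I)$. Hence
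\begin{equation}\label{equiv}
\delta(M_1PM_2,x)>0\iff\delta(P,x)>0\;.
\end{equation}

\begin{lemma}\label{pencil}
If $n=1$, then $\delta(P,x)=\min_{|z|=x}\smin(P(z))$.
\end{lemma}

\prf We have $P_U(x)=(I\otimes U_0)(A_0\otimes I+xA_1\otimes U_0^*U_1)$. Diagonalizing $U_0^*U_1$ shows that this matrix is unitarily equivalent to a direct sum of matrices $P(\omega x)$ with $|\omega|=1$. Every such $\omega$ occurs for a twist of order one. \qed

\section{The rank-one Pellet theorem and its converse}

\begin{definition}
A \emph{decomposition} of $P$ is a representation
\[
P(z)=\sum_{s=1}^Nu_sv_s^*z^{d_s}\;,\qquad u_s,v_s\in\C^m,\quad d_s\in\{0,\dots,n\},\quad N\ge m,
\]
in which degrees may be repeated. Its first $m$ terms are the \emph{distinguished} ones, and its \emph{index} is $\kappa=d_1+\dots+d_m$. We associate with it the Hermitian matrix polynomials
\[
F(x)=\sum_{s>m}u_su_s^*x^{d_s}-\sum_{s\le m}u_su_s^*x^{d_s}\;,\qquad
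G(x)=\sum_{s>m}v_sv_s^*x^{d_s}-\sum_{s\le m}v_sv_s^*x^{d_s}\;.
\]
It is \emph{dominant at $x>0$ with margin $t\ge0$} if $F(x)\prec-tI$ and $G(x)\prec-tI$. When no margin is mentioned, $t=0$.
\end{definition}

For $m=1$, with one term of each degree and $|u_s|=|v_s|$, both $F$ and $G$ are Pellet's polynomial $f_\kappa$.

\begin{theorem}\label{main}
{\bf (Rank-one Pellet theorem.)}
Let $P$ have a decomposition of index $\kappa$ that is dominant at $x$ with margin $t\ge0$. Then $P$ has exactly $\kappa$ eigenvalues in $|z|<x$ and none on $|z|=x$. More generally, every twist $P_U$ of order $r$ has exactly $r\kappa$ eigenvalues in $|z|<x$ and satisfies $\smin(P_U(z))>t$ on $|z|=x$.
\end{theorem}

\prf Let $L$ be the block row formed by the $mr\times r$ matrices $x^{d_s/2}u_s\otimes I_r$ with $s\le m$. Let $L'$ be the block row formed by those with $s>m$, followed by one more block $\sqrt t\,I_{mr}$. Define $R$ and $R'$ in the same way from the vectors $v_s$. Dominance means that $L'L'^*\prec LL^*$ and $R'R'^*\prec RR^*$. Therefore the square matrices $L$ and $R$ are nonsingular, and
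\[
\|L^{-1}L'\|_2<1\;,\qquad\|R^{-1}R'\|_2<1\;.
\]
Let $D(z)$ and $D'(z)$ be the block diagonal matrices with the blocks $(z/x)^{d_s}U_{d_s}$ for $s\le m$ and $s>m$, respectively. For any $mr\times mr$ matrix $E$ with $\|E\|_2\le1$,
\[
L^{-1}\big(P_U(z)+tE\big)(R^*)^{-1}=D(z)+(L^{-1}L')\begin{pmatrix}D'(z)&0\\0&E\end{pmatrix}(R^{-1}R')^*\;.
\]
On $|z|=x$ the matrices $D(z)$ and $D'(z)$ are unitary, so the last term has norm less than one and $P_U(z)+tE$ is nonsingular. As $E$ is arbitrary, $\smin(P_U(z))>t$. Now take $E=0$. By Theorem~\ref{rouche}, $\det P_U$ has as many zeros in $|z|<x$ as $\det D$, which is a nonzero multiple of $z^{r\kappa}$. \qed

The simplest choice of terms gives Pellet's inequality with matrix absolute values.

\begin{corollary}\label{moduli}
If $x>0$ and
\[
\sum_{j\ne k}|A_j|x^j\prec|A_k|x^k\qquad\text{and}\qquad\sum_{j\ne k}|A_j^*|x^j\prec|A_k^*|x^k\;,
\]
then $P$ has a decomposition of index $km$ that is dominant at $x$.
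\end{corollary}

\prf Take singular value decompositions $A_j=\sum_{i=1}^m\sigma_{ji}p_{ji}q_{ji}^*$, use the vectors $u=\sqrt{\sigma_{ji}}\,p_{ji}$ and $v=\sqrt{\sigma_{ji}}\,q_{ji}$, and distinguish the terms of degree $k$. The sums of $uu^*$ and of $vv^*$ over the terms of degree $j$ are $|A_j^*|$ and $|A_j|$. \qed

The eigenvalues of $|A|$ and $|A^*|$ lie between $\smin(A)$ and $\|A\|_2$, so the corollary contains the spectral norm case of Theorem~\ref{melman}. Distinguishing any other $m$ of the singular triples gives an equally explicit test, whose index need not be a multiple of $m$.

We now show that dominant decompositions exist whenever the conclusion of Theorem~\ref{main} allows it.

\begin{theorem}\label{converse}
{\bf (Converse theorem.)}
Let $x>0$ and $t\ge0$, and let $\cA=(A_0\;A_1\;\cdots\;A_n)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $P$ has a decomposition that is dominant at $x$ with margin $t$.
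\item[(b)] $\delta(P,x)>t$.
\item[(c)] $\smin(P_U(x))>t$ for every twist of order $m(n+1)$.
\item[(d)] There are Hermitian $m\times m$ matrices $H_0,\dots,H_n$ such that
\[
\cA^*\cA+\diag(H_0,\dots,H_n)\succ0\qquad\text{and}\qquad\sum_{j=0}^nx^{2j}H_j\prec-t^2I\;.
\]
\end{itemize}
If they hold, the decomposition in (a) can be chosen with $m$ terms of each degree, and, for any solution of (d), $P$ has exactly $\sum_jj\,\nu(H_j)$ eigenvalues in $|z|<x$.
\end{theorem}

\prf (a)$\Rightarrow$(b). The decomposition also has some margin $t'>t$, so $\delta(P,x)\ge t'$ by Theorem~\ref{main}. The implication (b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). Let $\mathcal S$ be the real affine space of all matrices $\cA^*\cA+\diag(H_0,\dots,H_n)$ with Hermitian $H_j$ and $\sum_jx^{2j}H_j=-t^2I$. If $\mathcal S$ contains a positive definite matrix, we obtain (d) by subtracting a small positive multiple of $I$ from $H_0$.

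Suppose that it does not. Separating $\mathcal S$ from the open convex cone of positive definite matrices, we find a positive semidefinite $X\ne0$ with $\tr(XS)\le0$ for all $S\in\mathcal S$. An affine function that is bounded above on an affine space is constant. The diagonal blocks $X_{jj}$ of $X$ therefore satisfy $\sum_j\tr(X_{jj}H_j)=0$ whenever $\sum_jx^{2j}H_j=0$, which means that $X_{jj}=x^{2j}X_{00}$ for all $j$.

Write $X=YY^*$ with $Y$ square, let $Y_0,\dots,Y_n$ be the block rows of $Y$, and put $Z=Y_0$. From $Y_jY_j^*=x^{2j}ZZ^*$ we obtain $Y_j=x^jZW_j$ with unitary matrices $W_j$ of order $m(n+1)$. In particular, $Z\ne0$. For the element $S$ of $\mathcal S$ with $H_0=-t^2I$ and $H_1=\dots=H_n=0$ we get
\[
0\ge\tr(XS)=\|\cA Y\|_F^2-t^2\|Z\|_F^2=\Big\|\sum_jx^jA_jZW_j\Big\|_F^2-t^2\|Z\|_F^2\;.
\]
Thus the twist with $U_j=W_j^T$ has $\smin(P_U(x))\le t$, contrary to (c).

(d)$\Rightarrow$(a). The matrix $H=\diag(H_0,\dots,H_n)$ is positive definite on the kernel of $\cA$, which has dimension at least $mn$. It is negative definite on the $m$-dimensional space of vectors with the blocks $v,xv,\dots,x^nv$. Hence $H$ is nonsingular and $\nu(H)=m$. Taking Schur complements in two ways shows that
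\[
\begin{pmatrix}H&\cA^*\\\cA&-I\end{pmatrix}\quad\text{is congruent to both}\quad
\begin{pmatrix}H+\cA^*\cA&0\\0&-I\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}H&0\\0&-I-\cA H^{-1}\cA^*\end{pmatrix}.
\]
The middle matrix is nonsingular and has exactly $m$ negative eigenvalues. In the last matrix all of these are supplied by $H$, so
\begin{equation}\label{dual}
\cA H^{-1}\cA^*\prec-I\;.
\end{equation}

The spectral decompositions of the blocks $H_j$ give $H=VJV^*$, where $J=\diag(-I_m,I_{mn})$, $V$ is nonsingular, and each column of $V$ has only one nonzero block. Let $w_s\in\C^m$ be that block for column $s$, and let $d_s$ be its position. Each position $j$ occurs $m$ times in all, and $\nu(H_j)$ times among the first $m$ columns. Define the matrix $T$, with columns $y_s$, by $\cA=TV^*$. Then
\[
A_j=\sum_{s:\,d_s=j}y_sw_s^*\qquad\text{and}\qquad TJT^*=\cA H^{-1}\cA^*\;.
\]
For $c>0$, the vectors $u_s=c\,x^{-d_s/2}y_s$ and $v_s=c^{-1}x^{d_s/2}w_s$ therefore define a decomposition of $P$ of index $\sum_jj\,\nu(H_j)$. By (\ref{dual}) and (d),
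\[
F(x)=c^2\,TJT^*\prec-c^2I\;,\qquad G(x)=c^{-2}\sum_jx^{2j}H_j\prec-c^{-2}t^2I\;.
\]
We obtain (a) by taking $c=\sqrt t$ if $t>0$, and $c=1$ if $t=0$. The eigenvalue count follows from Theorem~\ref{main}. \qed

\noindent{\bf Remarks.} {\bf (1)} The separation argument for (c)$\Rightarrow$(d) is borrowed from robust control, where it shows that diagonal scalings are exact for operator-valued uncertainty (see \cite{BGH} and the references there). The scalings in \cite{BGH} are positive definite, and indefinite ones were used in \cite{DD}. Semidefinite certificates for the invertibility of noncommutative pencils are studied in \cite{Volcic}, and diagonal Lyapunov inequalities for companion matrices in \cite{Wimmer}. What we add is that the certificate has exactly $m$ negative eigenvalues, that their positions count the eigenvalues of $P$, and that it can always be converted into a dominance condition of Pellet's type.

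\noindent{\bf (2)} With $t=0$, the theorem says that Theorem~\ref{main} is optimal among the criteria whose conclusion is valid for all twists. For $m>1$, twists of order one do not suffice in general. For
\[
P(z)=\begin{pmatrix}z&z^2&0\\1&z&z^2\\0&-1&z\end{pmatrix},
\]
a twist of order one has determinant $(U_1z)^3$. A twist with $U_1=I$ has $\det P_U(1)=\det(I-U_0U_2+U_2U_0)$, and this vanishes if $U_0=\diag(1,-1)$ and $U_2$ is the rotation by $\pi/6$.

\medskip
For $0\le\kappa\le mn$, let $\Gamma_\kappa(P)$ be the set of all $x>0$ at which some decomposition of index $\kappa$ is dominant. By Theorems~\ref{main} and~\ref{converse},
\begin{equation}\label{Gamma}
\Gamma_\kappa(P)=\{x\;:\;|\lambda_\kappa|<x<|\lambda_{\kappa+1}|\ \text{ and }\ \delta(P,x)>0\}\;.
\end{equation}
In particular, by (\ref{equiv}), $\Gamma_\kappa(M_1PM_2)=\Gamma_\kappa(P)$ for nonsingular $M_1$ and $M_2$.

\begin{corollary}\label{radii}
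If $\Gamma_\kappa(P)$ is not empty, then it is an open interval $(x_1,x_2)$ with $0\le x_1<x_2\le\infty$, and $P$ has exactly $\kappa$ eigenvalues in $|z|\le x_1$ and none in $x_1<|z|<x_2$. Each endpoint other than $0$ and $\infty$ is an eigenvalue of a twist of $P$. If $n=1$, then $\Gamma_\kappa(P)=(|\lambda_\kappa|,|\lambda_{\kappa+1}|)$ for every $\kappa$.
\end{corollary}

\prf The sets $\Gamma_\kappa(P)$ are open by definition and disjoint by (\ref{Gamma}). Let $x'<x<x''$ with $x',x''\in\Gamma_\kappa(P)$. A twist of order $r$ has $r\kappa$ eigenvalues both in $|z|<x'$ and in $|z|<x''$, so it is nonsingular at $x$. Theorem~\ref{converse} and (\ref{Gamma}) give $x\in\Gamma_\kappa(P)$. Hence the set is an interval, and (\ref{Gamma}) locates the eigenvalues. An endpoint in $(0,\infty)$ belongs to none of the disjoint open sets $\Gamma_{\kappa'}(P)$, so statement (c) with $t=0$ fails there. The last assertion follows from Lemma~\ref{pencil} and (\ref{Gamma}). \qed

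Dominance is a Euclidean condition, and it is not apparent from its definition that it covers other norms. The converse theorem shows that it does.

\begin{theorem}\label{norms}
{\bf (Comparison theorem.)}
Let $x>0$, and suppose that, for some norm on $\C^m$,
\begin{equation}\label{vector}
\sum_{j\ne k}\|A_jv\|x^j<\|A_kv\|x^k\qquad\text{for all }v\ne0\;.
\end{equation}
Then $x\in\Gamma_{km}(P)$. In particular, $x\in\Gamma_{km}(P)$ whenever Theorem~\ref{melman} applies at $x$ to $M_1PM_2$, for some submultiplicative norm and some nonsingular matrices $M_1$ and $M_2$.
\end{theorem}

\prf By compactness, the right-hand side of (\ref{vector}) exceeds the left-hand side by at least $\varepsilon\|v\|$, for some $\varepsilon>0$. For $Z\in\C^{m\times r}$, let $\varphi(Z)$ be the expected value of $\|Zg\|$, where $g$ is a standard complex Gaussian vector in $\C^r$. Then $\varphi$ satisfies the triangle inequality. The distribution of $Zg$ depends only on $ZZ^*$, so $\varphi(Z)=\varphi((ZZ^*)^{1/2})$, and $\varphi(ZW)=\varphi(Z)$ for unitary $W$. Since $\varphi$ is a norm on $\C^{m\times m}$, it also follows that $c_1\|Z\|_F\le\varphi(Z)\le c_2\|Z\|_F$ with positive constants that do not depend on $r$. Taking expectations with $v=Zg$, we find for unitary $W_j$ that
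\[
\varphi\Big(\sum_jx^jA_jZW_j\Big)\ge x^k\varphi(A_kZ)-\sum_{j\ne k}x^j\varphi(A_jZ)\ge\varepsilon\varphi(Z)\;.
\]
By (\ref{deltaZ}), $\delta(P,x)\ge\varepsilon c_1/c_2>0$. Moreover, (\ref{vector}) implies that $A_k$ is nonsingular and that $P(z)A_k^{-1}-z^kI$ has subordinate norm less than $x^k$ on $|z|=x$. By Theorem~\ref{rouche}, $P$ has $km$ eigenvalues in $|z|<x$, so $x\in\Gamma_{km}(P)$ by (\ref{Gamma}).

For the last assertion we may assume that $M_1=M_2=I$. Given a submultiplicative norm, put $\|v\|=\|ve^*\|$ for a fixed vector $e\ne0$. Then $\|A_jv\|\le\|A_j\|\,\|v\|$ and $\|A_kv\|\ge\|A_k^{-1}\|^{-1}\|v\|$, so $f_k(x)<0$ implies (\ref{vector}). \qed

\noindent{\bf Remarks.} {\bf (1)} A result that applies Theorem~\ref{melman} to a multiple of $P$, as in \cite{M16}, is contained in Theorem~\ref{main} applied to the same multiple. We do not claim that its annulus is contained in $\Gamma_\kappa(P)$.

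\noindent{\bf (2)} Termwise diagonal dominance, a radial form of the Gershgorin-type conditions of \cite{BH}, is covered as well. Suppose that, at $z=x$ and for each $i$, the modulus of the term of degree $k_i$ in the $i$th diagonal entry of $P$ exceeds the sum of the moduli of all other terms in row $i$. If row $i$ is a longest row of $Z\ne0$, then row $i$ of $\sum_jx^jA_jZW_j$ is nonzero. All twists are thus nonsingular at $x$, and Theorem~\ref{rouche} with the $\infty$-norm shows that $x\in\Gamma_{k_1+\dots+k_m}(P)$.

\medskip
The first example shows that the gain over Theorem~\ref{melman} is unbounded even when the index is a multiple of $m$. In the second, all coefficients are singular.

\example{1}
Let $a=3/4$ and $0<\varepsilon<1/4$, and let
\[
P(z)=\begin{pmatrix}z&a+\varepsilon z^2\\\varepsilon+az^2&z\end{pmatrix},\qquad
\det P(z)=-a\varepsilon z^4+(1-a^2-\varepsilon^2)z^2-a\varepsilon\;.
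\]
The eigenvalues are $\pm\rho$ and $\pm1/\rho$, where $0<\rho<1$ and $\rho\to0$ as $\varepsilon\to0$. For $\rho<x<1/\rho$ we have $(a+\varepsilon x^2)(\varepsilon+ax^2)<x^2$, so the last remark applies after a diagonal similarity. Thus $\Gamma_2(P)=(\rho,1/\rho)$, which is the entire gap. On the other hand, $A_1=I$ and $A_0A_2=\diag(a^2,\varepsilon^2)$. If Theorem~\ref{melman} applied with $k=1$ to some $M_1PM_2$ in some norm, we would have
\[
x>\|M_2^{-1}A_0M_2\|+\|M_2^{-1}A_2M_2\|x^2\ge2x\,\|M_2^{-1}A_0A_2M_2\|^{1/2}\ge2ax\;,
\]
which is impossible.

\example{2}
The polynomial
\[
P(z)=\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}4&0\\0&0\end{pmatrix}z+\begin{pmatrix}0&0\\0&4\end{pmatrix}z^2+\begin{pmatrix}-1&1\\1&-1\end{pmatrix}z^3
\]
is a sum of four rank-one terms, with $u_s=\pm v_s$. Distinguishing those of degrees $1$ and $2$ gives
\[
F(x)=G(x)=\begin{pmatrix}1-4x+x^3&1-x^3\\1-x^3&1-4x^2+x^3\end{pmatrix}.
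\]
Here $F(1)=-2I$ and $\det F(x)=4x^3(5-x^{-2}-x^{-1}-x-x^2)$, so the decomposition is dominant when $x+1/x<(\sqrt{29}-1)/2$. Consequently, $P$ has three eigenvalues in $|z|<0.65$ and none in $0.65\le|z|\le1.54$. The true gap is approximately $(0.53,1.57)$. Theorem~\ref{melman} is not applicable. Nor does Theorem~\ref{pellet} detect this gap when applied to
\[
\det P(z)=4z\,(1+z+3z^2-z^3-z^4)\;,
\]
because $1+x+x^3+x^4\ge4x^2$ for $x>0$.

\section{Variation of the rank-one Pellet theorem}

Twisting destroys the information carried by the relative phases of the coefficients. This information can be brought back by placing several coefficients in one block. For an integer $\ell\ge1$, define
\begin{equation}\label{blockdef}
P^{[\ell]}(y)=\sum_{q=0}^{\lceil n/\ell\rceil}B_qy^q\;,\qquad B_q=\big(A_{q\ell+\alpha-\beta}\big)_{\alpha,\beta=0}^{\ell-1}\in\C^{\ell m\times\ell m}\;,
\end{equation}
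where $A_j=0$ for $j<0$ and $j>n$. This is the standard regrouping of a block Toeplitz matrix into larger blocks, and it involves no arithmetic. For $\ell=2$,
\[
B_q=\begin{pmatrix}A_{2q}&A_{2q-1}\\A_{2q+1}&A_{2q}\end{pmatrix}.
\]
If $P$ is monic and $n$ is even, then $P^{[2]}B_{n/2}^{-1}$ is the polynomial $Q$ that Melman derives from the squared companion matrix in \cite[Theorem 4.1]{M13}. Companion forms of lower degree are also used for Cauchy-type bounds in \cite{M17}.

Let $e_0,\dots,e_{\ell-1}$ be the standard basis of $\C^\ell$, and define $C(y)$ by $C(y)e_\beta=e_{\beta+1}$ for $\beta<\ell-1$ and $C(y)e_{\ell-1}=ye_0$. Then $C(y)^je_\beta=y^qe_\alpha$ when $\beta+j=q\ell+\alpha$ with $0\le\alpha<\ell$, so that $P^{[\ell]}(y)=\sum_jC(y)^j\otimes A_j$. For $z\ne0$, the matrix $C(z^\ell)$ has the distinct eigenvalues $\omega z$ with $\omega^\ell=1$. Hence $P^{[\ell]}(z^\ell)$ is similar to the direct sum of the matrices $P(\omega z)$, and unitarily so if $|z|=1$. In particular,
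\begin{equation}\label{graeffe}
\det P^{[\ell]}(z^\ell)=\prod_{\omega^\ell=1}\det P(\omega z)\;,
\end{equation}
and the finite eigenvalues of $P^{[\ell]}$ are the $\ell$th powers of those of $P$. We also note that, for $\widehat P(z)=P(xz)$ and $S=\diag(I,xI,\dots,x^{\ell-1}I)$,
\begin{equation}\label{scale}
\widehat P^{[\ell]}(y)=S\,P^{[\ell]}(x^\ell y)\,S^{-1}\;.
\end{equation}

\begin{theorem}\label{blocks}
For $0\le\kappa\le mn$, let $\Gamma^\ell_\kappa(P)=\{x>0:x^\ell\in\Gamma_\kappa(P^{[\ell]})\}$, which is an open interval or empty. Then, for all positive integers $\ell$ and $\ell'$,
\[
\Gamma_\kappa(P)\subseteq\Gamma^\ell_\kappa(P)\subseteq\Gamma^{\ell\ell'}_\kappa(P)\subseteq(|\lambda_\kappa|,|\lambda_{\kappa+1}|)\;.
\]
If $\ell\ge n$, then $\Gamma^\ell_\kappa(P)=(|\lambda_\kappa|,|\lambda_{\kappa+1}|)$.
\end{theorem}

\prf The last inclusion follows from (\ref{Gamma}) and (\ref{graeffe}). If $\ell\ge n$, then $P^{[\ell]}$ has degree at most one, and equality follows from Corollary~\ref{radii}.

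For the first inclusion, take a decomposition of $P$ of index $\kappa$ that is dominant at $x$. For each $s$ and each $\beta\in\{0,\dots,\ell-1\}$, write $\beta+d_s=q\ell+\alpha$ with $0\le\alpha<\ell$, and form the term $\tilde u\tilde v^*y^q$ with
\[
\tilde u=x^{-(\alpha+\beta)/2}\,e_\alpha\otimes u_s\;,\qquad\tilde v=x^{(\alpha+\beta)/2}\,e_\beta\otimes v_s\;.
\]
These terms add up to $\sum_sC(y)^{d_s}\otimes u_sv_s^*=P^{[\ell]}(y)$. We distinguish the $\ell m$ terms with $s\le m$. Since $q\ell=d_s+\beta-\alpha$,
\[
\tilde u\tilde u^*x^{\ell q}=x^{-2\alpha}e_\alpha e_\alpha^*\otimes u_su_s^*x^{d_s}\;,\qquad
\tilde v\tilde v^*x^{\ell q}=x^{2\beta}e_\beta e_\beta^*\otimes v_sv_s^*x^{d_s}\;.
\]
For fixed $s$ the map $\beta\mapsto\alpha$ is a permutation. The Hermitian polynomials of the new decomposition therefore satisfy
\[
\widetilde F(x^\ell)=\diag(x^{-2\alpha})\otimes F(x)\prec0\;,\qquad\widetilde G(x^\ell)=\diag(x^{2\beta})\otimes G(x)\prec0\;.
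\]
Its index is the number of eigenvalues of $P^{[\ell]}$ in $|y|<x^\ell$, which is $\kappa$ by (\ref{graeffe}). Hence $x\in\Gamma^\ell_\kappa(P)$.

Finally, the identity
\[
(q\ell'+\alpha'-\beta')\ell+\alpha-\beta=q\ell\ell'+(\alpha'\ell+\alpha)-(\beta'\ell+\beta)
\]
shows that $(P^{[\ell]})^{[\ell']}=P^{[\ell\ell']}$. The second inclusion is thus the first one, applied to $P^{[\ell]}$. \qed

\noindent{\bf Remarks.} {\bf (1)} By Theorems~\ref{norms} and~\ref{blocks}, the intervals $\Gamma^2_\kappa(P)$ contain all those obtained from Theorem~\ref{melman} and from \cite[Theorem 4.1]{M13}, in any norm. The latter result counts eigenvalues in multiples of $2m$, whereas $\kappa$ is unrestricted here.

\noindent{\bf (2)} The chain $\Gamma_\kappa\subseteq\Gamma^2_\kappa\subseteq\Gamma^4_\kappa\subseteq\cdots$ reaches the exact gap after at most $\lceil\log_2n\rceil$ steps. At that point the polynomial is linear, and statement (d) of Theorem~\ref{converse} amounts to the classical inertia criterion for the Stein inequality. The chain thus leads from Pellet's theorem to that criterion with no loss at any step.

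\section{Scalar polynomials}

For a scalar polynomial $p$, the set $\Gamma_k(p)$ is Pellet's interval $\{x>0:f_k(x)<0\}$. One inclusion is Corollary~\ref{moduli}. For the other, dominance and the Cauchy--Schwarz inequality give $\sum_{s>1}|u_sv_s|x^{d_s}<|u_1v_1|x^k$, and then $f_k(x)<0$ by the triangle inequality. Theorem~\ref{blocks} therefore shows that passing to the $2\times2$ matrix polynomial $p^{[2]}$ never does worse than Pellet's theorem. The next result says that it does strictly better under a mild assumption.

\begin{theorem}\label{strict}
Let $p(z)=a_nz^n+\dots+a_0$, with $n\ge2$ and $a_j\ne0$ for all $j$, and let $x$ be a positive root of $f_k$ for some $0\le k\le n$. If $p$ has no zero of modulus $x$, then $x$ belongs to the open interval $\Gamma^2_k(p)$.
\end{theorem}

\prf By (\ref{scale}) and (\ref{equiv}) we may assume that $x=1$, so that $|a_k|=\sum_{j\ne k}|a_j|$. For $\varepsilon>0$, the polynomial $p(z)+\varepsilon a_kz^k$ has $k$ zeros in $|z|<1$ by Theorem~\ref{pellet}. As $p$ has no zeros on $|z|=1$, the same is true for $p$. By Theorem~\ref{converse}, (\ref{Gamma}), and (\ref{graeffe}), it remains to show that every twist of $p^{[2]}$ is nonsingular at $y=1$.

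Suppose that $\sum_qB_q\otimes U_q$ annihilates a nonzero vector with the blocks $w_0$ and $w_1$. Put $\xi_{2q-\beta}=U_qw_\beta$ for $0\le q\le\lceil n/2\rceil$ and $\beta=0,1$. Then $\|\xi_i\|_2$ depends only on the parity of $i$, and
\begin{equation}\label{tworows}
\sum_{j=0}^na_j\xi_{j-\alpha}=0\qquad(\alpha=0,1)\;.
\end{equation}
Let $M=\max(\|w_0\|_2,\|w_1\|_2)>0$, and choose $\alpha$ with $\|\xi_{k-\alpha}\|_2=M$. Then
\[
|a_k|M\le\sum_{j\ne k}|a_j|\,\|\xi_{j-\alpha}\|_2\le|a_k|M\;.
\]
No coefficient vanishes, so $\|\xi_{j-\alpha}\|_2=M$ for all $j$. Both parities occur, and therefore all the vectors $\xi_i$ have norm $M$.

Put $\theta_j=a_j/|a_j|$ for $j\ne k$, and $\theta_k=-a_k/|a_k|$. For both values of $\alpha$, equation (\ref{tworows}) now expresses $\theta_k\xi_{k-\alpha}$ as a convex combination, with positive weights, of the vectors $\theta_j\xi_{j-\alpha}$, $j\ne k$, all of which have the same Euclidean norm as it does. They must all coincide, so $\theta_j\xi_{j-\alpha}=\eta_\alpha\ne0$ for $0\le j\le n$. For $1\le j\le n$ we obtain
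\[
\eta_1=\theta_j\xi_{j-1}=(\theta_j/\theta_{j-1})\,\eta_0\;.
\]
Thus $\theta_j=\theta_0\omega^j$ for some $\omega$ with $|\omega|=1$. But then $p(1/\omega)=\theta_0f_k(1)=0$, contrary to the hypothesis. \qed

\noindent{\bf Remark.} Zero coefficients cannot simply be allowed. For $p(z)=z^4+3z^2-1$, the Pellet radii for $k=2$ are not moduli of zeros, but $p^{[2]}(y)=(y^2+3y-1)I$ and nothing is gained.

\example{3}
The polynomial $p(z)=1+z+3z^2-z^3-z^4$ from Example~2 has a gap for $k=2$ that Pellet's theorem misses altogether. The coefficients of $p^{[2]}$ are
\[
B_0=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad B_1=\begin{pmatrix}3&1\\-1&3\end{pmatrix},\qquad B_2=-B_0^*\;.
\]
Theorem~\ref{melman} with the spectral norm misses it too, since $\|B_0\|_2=\|B_2\|_2=(1+\sqrt5)/2$ and $\smin(B_1)=\sqrt{10}<1+\sqrt5$. However,
\[
|B_0|+|B_2|=|B_0^*|+|B_2^*|=\frac1{\sqrt5}\begin{pmatrix}5&2\\2&5\end{pmatrix}\prec\sqrt{10}\,I=|B_1|=|B_1^*|\;,
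\]
because $49<50$. By Corollary~\ref{moduli}, $p$ has exactly two zeros in $|z|<1$ and none on $|z|=1$.

\section{Analytic matrix-valued functions}

The margin in Theorem~\ref{converse} can absorb the remainder of a power series. Let $P(z)=\sum_{j\ge0}A_jz^j$ converge in a disk $|z|<\rho$, and let $0<x<\rho$. Twists, $\delta(P,x)$, and $P^{[\ell]}$ are defined as before, with infinite sums, and $P^{[\ell]}$ converges in $|y|<\rho^\ell$. By absolute convergence, (\ref{deltaZ}), (\ref{equiv}), (\ref{graeffe}), and (\ref{scale}) remain valid. Put
\[
P_n(z)=\sum_{j\le n}A_jz^j\qquad\text{and}\qquad\tau_n=\sum_{j>n}\|A_j\|_2\,x^j\;.
\]
We say that $P$ \emph{passes the rank-one test at $x$ with index $\kappa$} if, for some $n\ge1$, $P_n$ has a decomposition of index $\kappa$ that is dominant at $x$ with margin $\tau_n$. Lemma~\ref{pencil} and Theorems~\ref{main} and~\ref{converse} apply to every $P_n$, since their proofs make no use of the assumption that the determinant is not identically zero.

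\begin{theorem}\label{analytic}
Let $P$ and $x$ be as above.
\begin{itemize}
\item[(a)] If $P$ passes the test at $x$ with index $\kappa$, then $\det P$ has exactly $\kappa$ zeros in $|z|<x$ and none on $|z|=x$.
\item[(b)] $P$ passes the test at $x$ if and only if $\delta(P,x)>0$. In particular, it does so under the condition of \cite[Theorem 2.3]{IMY}, namely $\sum_{j\ne k}\|A_j\|x^j<\|A_k^{-1}\|^{-1}x^k$ for a nonsingular $A_k$ and a submultiplicative norm.
\item[(c)] Let $\mu=\min_{|z|=x}\smin(P(z))$ be positive. For every $\ell\ge1$ with $2\tau_\ell<\mu$, the function $P^{[\ell]}$ passes the test at $x^\ell$, and its index is the number of zeros of $\det P$ in $|z|<x$.
\end{itemize}
\end{theorem}

\prf (a) By Theorem~\ref{main}, $P_n$ has $\kappa$ eigenvalues in $|z|<x$, and on $|z|=x$ we have $\smin(P_n(z))>\tau_n\ge\|P(z)-P_n(z)\|_2$. Now apply Theorem~\ref{rouche}.

(b) By Theorem~\ref{converse}, $P$ passes the test if and only if $\delta(P_n,x)>\tau_n$ for some $n$. Since $|\delta(P,x)-\delta(P_n,x)|\le\tau_n$ and $\tau_n\to0$, this is equivalent to $\delta(P,x)>0$. The proof that $\delta(P,x)>0$ in Theorem~\ref{norms} carries over unchanged to absolutely convergent series, which gives the second assertion.

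(c) By (b), we must show that $\delta(P^{[\ell]},x^\ell)>0$, and by (\ref{scale}) and (\ref{equiv}) we may assume that $x=1$. The polynomial $(P_\ell)^{[\ell]}$ has degree at most one, and its values on the unit circle are unitarily similar to direct sums of values of $P_\ell$ on that circle. Lemma~\ref{pencil} gives $\delta((P_\ell)^{[\ell]},1)\ge\mu-\tau_\ell$. Each remaining term $A_jz^j$, $j>\ell$, contributes to a twist of $P^{[\ell]}$ at $y=1$ a matrix with a single block of the form $A_j\otimes U_q$ in each block row and column, and zeros elsewhere. Its spectral norm is $\|A_j\|_2$. Hence $\delta(P^{[\ell]},1)\ge\mu-2\tau_\ell>0$. The value of the index follows from (a) and (\ref{graeffe}). \qed

Part (c) is a counterpart, for matrix-valued functions, of the result on Graeffe transforms of scalar functions in \cite[Theorem 5.6]{IMY}. It needs no determinant, but it does not preserve the size of the coefficients, which grows from $m$ to $\ell m$.

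\end{document}
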